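# A Short Proof of Teachability of Stack Uniform Simple Deterministic Languages

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We give a short, self-contained proof of Tajima's theorem that stack uniform simple deterministic grammars are teachable with bounds polynomial in size and thickness. The alphabet is part of the input. The learner factors the target into prime prefix codes, and the teacher supplies a short word against each wrong factorization. The same proof covers all simple deterministic grammars. We also reprove Tajima's query learning theorem for every fixed alphabet, by one breadth-first construction and without superset queries. The version of that theorem with time polynomial in the alphabet size is not proved: we show that it implies P = NP.

***key words:*** *teachability, query learning, simple deterministic language, prefix code, prime factorization*

## 1. Introduction

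In the teaching model of Goldman and Mathias [8], a teacher chooses examples of a language, an adversary adds further correct examples, and the learner must recover the language from the mixture. A small grammar may generate only exponentially long words, so simple deterministic grammars cannot be taught with data polynomial in their size alone [9]. Tajima [13] therefore admitted the thickness as a second parameter. His main theorem [13, Theorem 26] says that the stack uniform subclass is then teachable, with hypotheses from the same subclass. He derives it from a learning algorithm with membership, equivalence and superset queries [13, Theorem 19].

In this paper the two statements receive independent proofs.

- **Teachability** (Sects. 5 and 6) is proved in full, from unique factorization of prefix codes. The proof uses no equivalence or superset queries, no linear algebra and no outside theorem. It includes the bound on the length of the examples, which [13] leaves implicit. It also shows that all simple deterministic grammars are teachable, a question left open in [13].
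- **Query learning** (Sects. 3 and 4) is proved for every fixed alphabet, and for arbitrary alphabets when the parameter vector is given. The shortest-suffix computation of [13], its repair of inconsistent rules and its separate treatment of positive and negative counterexamples all become unnecessary.

The running time claimed in [13] is polynomial in the alphabet size even when the parameter vector is unknown. The argument there obtains the vector from a linear system, but the solution has to consist of nonnegative integers. Theorem 6 shows that no algorithm achieves such a running time unless P = NP.

For general simple deterministic languages, Ishizaka [10] gave a polynomial time query learner with context-free hypotheses. Simple deterministic hypotheses were obtained from membership queries and a representative sample in [15], and from membership and equivalence queries without a polynomial bound in [14]. Yoshinaka's positive data learner for a related subclass [17] is polynomial when the alphabet is fixed. A hardness result in the spirit of Theorem 6 is known for rigid categorial grammars [6].

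Several of our tools are borrowed, although we prove what we use. The rows of Sect. 3 are Angluin's [1], and Eq. (2) is the usual behavior of deterministic top-down tree automata (see [12]). Trying all parameter vectors is mentioned in [13]. Unique factorization of prefix codes is classical [3]. The grammar of primes is the prime normal form of Bastien et al. [2], who compute it from a given grammar, and Clark [5] used another kind of prime in learning. Lemma 7(i) is Ishizaka's device [10], and Lemma 7(iii) is the splitting step of Korenjak and Hopcroft [11]. Lemma 9(a) follows the line of work on equivalence and separating words in [4], [16]. Teaching by replaying a computation comes from [8].

## 2. Preliminaries

The learner knows the alphabet $\Sigma$. Words are ordered by length and then lexicographically. For a language $K$ and a word $u$, the *quotient* $u^{-1}K$ is $\{z \mid uz\in K\}$.

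**Definition 1:** A *simple deterministic grammar* (SDG) $G=(N,\Sigma,P,S)$ has rules $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^*$, at most one for each pair $(A,a)$. It is *stack uniform* (an suSDG) if there is a *parameter vector* $\vec n=(n_a)_{a\in\Sigma}$ such that $|\beta|=n_a$ in every rule $A\to a\beta$. For an unused letter we may take $n_a=1$.

Let $L(\alpha)$ be the language generated from $\alpha\in N^*$. Put $\alpha\cdot a=\beta\gamma$ if $\alpha=A\gamma$ and $A\to a\beta$ is a rule, and leave $\alpha\cdot a$ undefined otherwise. Then

$$a^{-1}L(\alpha)=L(\alpha\cdot a), \tag{1}$$

where the right side is empty in the undefined case. Since $\varepsilon\in L(\alpha)$ only for $\alpha=\varepsilon$, it follows that $L(\alpha)$ is *prefix-free*: none of its words is a proper prefix of another.

Throughout, $G$ is the target grammar and $L=L(S)$. As in [13], each nonterminal of $G$ is reachable and generates some word. The size $|G|$ is $|N|+|\Sigma|$ plus the total length of the rules. The *thickness* $t$ is the least number such that the right side of every rule generates a word of length at most $t$.

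A *membership query* asks whether a word is in $L$. An *equivalence query* asks whether $L(H)=L$, and a *superset query* whether $L(H)\supseteq L$. Here $H$ must be an suSDG, and a negative answer comes with a counterexample. We write $l$ for the length of the longest counterexample. An *example* is a word with a correct label saying whether it is in $L$.

**Definition 2** ([8], [13]): A class of grammars is *teachable in polynomial examples* if there is a learner with the following property. Each target $G$ in the class has a set $T$ of examples whose total length is polynomial in $|G|$ and $t$. Given any finite set $E\supseteq T$ of examples, the learner outputs a grammar of the class that generates $L$, in time polynomial in $|G|$, $t$ and the total length of $E$.

This is semi-poly T/L-teachability with the thickness as a parameter.

## 3. Learning with a Known Parameter Vector

Fix $\vec n$. A *term* is a word generated by the rules $U\to aU^{n_a}$ $(a\in\Sigma)$. The set of terms is prefix-free, so each term is uniquely of the form $as_1\cdots s_m$ with $m=n_a$ and terms $s_i$. Its *subterms* are itself and the subterms of the $s_i$. In an suSDG with vector $\vec n$, every nonterminal generates only terms. Hence, for a rule $A\to aB_1\cdots B_m$ and terms $s_i$,

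$$as_1\cdots s_m\in L(A)\iff s_i\in L(B_i)\text{ for all }i. \tag{2}$$

The algorithm $A_1$ (Fig. 1) remembers only a set $W$ of terms, closed under subterms. A *context* is a pair $(u,v)$ of words. Its row
$$row(u,v)=\{s\in W\mid usv\in L\}$$
is computed by membership queries. Rows serve as the nonterminals of the hypothesis.

```
W := ∅
repeat
  list := [(ε,ε)]
  H := the grammar with start symbol row(ε,ε) and no rules
  for each (u,v) on the growing list, and each a in Σ, in order
    if row(u,v) has a term a s_1 ... s_m (take any one) then
      for i = 1, ..., m
        c_i := (u a s_1 ... s_{i-1},  s_{i+1} ... s_m v)
        append c_i unless a listed context has the same row
      add the rule  row(u,v) → a row(c_1) ... row(c_m)  to H
  ask an equivalence query for H; on "yes", output H and stop
  add all subterms of the counterexample to W
```
**Fig. 1** The algorithm $A_1$.

**Theorem 3:** Given the parameter vector of the suSDG $G$, the algorithm $A_1$ finds an suSDG for $L$ with at most $|N|+|P|$ equivalence queries, in time polynomial in $|G|$ and $l$.

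**Proof:** Listed contexts have distinct rows, so $H$ is an suSDG with vector $\vec n$. In particular every counterexample is a term.

Say that $(u,v)$ *represents* $A$ if $usv\in L\iff s\in L(A)$ for all terms $s$. Its row is then $W_A=L(A)\cap W$. The context $(\varepsilon,\varepsilon)$ represents $S$. If $(u,v)$ represents $A$ and its row contains $as_1\cdots s_m$, then $G$ has a rule $A\to aB_1\cdots B_m$, and $c_i$ represents $B_i$ by (2).

Call a rule $A\to a\beta$ *seen* if some word of $W_A$ begins with $a$. The construction of $H$ is thus a breadth-first traversal of $G$ along seen rules. It visits at most one nonterminal for each value of $W_A$, and copies its seen rules as $W_A\to aW_{B_1}\cdots W_{B_m}$. This has two consequences.

First, a nonterminal $W_A$ of $H$ generates a term $s=as_1\cdots s_m\in W$ exactly when $s\in W_A$. If $A$ has no seen rule for $a$, both statements are false. Otherwise, by (2) and induction on $|s|$, both say that $s_i\in W_{B_i}$ for all $i$. So $H$ is correct on $W$, and each counterexample changes $L(H)$.

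Second, $H$ is determined up to renaming by the set of seen rules and the partition of $N$ according to $W_A$. As $W$ grows, the set can only grow and the partition can only become finer. Each counterexample must change one of them, so there are at most $|P|+|N|-1$ counterexamples.

Finally, $|W|\le(|N|+|P|)l$, and the list holds at most $|N|$ contexts, each of length at most $|N|l$. The time bound follows. □

**Example 4:** Let $G$ have the rules $S\to aSB$, $S\to b$, $B\to b$. The first hypothesis is empty. The counterexample $abb$ gives $W=\{abb,b\}$. The contexts $(\varepsilon,\varepsilon)$ and $(a,b)$ have row $W$, and $(ab,\varepsilon)$ has row $\{b\}$. The second hypothesis is therefore $G$, up to renaming.

## 4. Learning with an Unknown Parameter Vector

**Theorem 5:** Over every fixed alphabet, suSDGs are learnable from membership and equivalence queries in time polynomial in $|G|$ and $l$.

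**Proof:** For $b=1,2,\ldots$, run $A_1$ with each vector in $\{0,\ldots,b\}^\Sigma$. Abandon a run if a counterexample is not a term, or if the number of counterexamples or of listed contexts exceeds $b$. Whatever the vector, all hypotheses are suSDGs, any output is correct, and the run takes time polynomial in $b$ and $l$. By Theorem 3, the run with $b=|G|$ and the vector of $G$ succeeds. So there are at most $(|G|+1)^{|\Sigma|+1}$ runs. □

The next theorem is not used in our other proofs. It explains why the alphabet is fixed in Theorem 5.

**Theorem 6:** Suppose that suSDGs over arbitrary alphabets are learnable from membership, equivalence and superset queries in time polynomial in $|G|$, $t$ and $l$. Then P = NP.

**Proof:** The following problem is NP-complete [7, LO4]: given triples $\{x_j,y_j,z_j\}$ of variables, decide whether some 0/1 assignment gives the value 1 to exactly one variable of each triple. Take as letters the variables and new symbols $e,f,c_j$, and let
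$$X=\{e,\ feee\}\cup\bigcup_j\{c_je,\ c_jfx_jy_jz_je\}.$$

By induction, the sum of $n_a-1$ over the letter occurrences of a term is $-1$. So if an suSDG generates all words of $X$, its vector satisfies in turn $n_e=0$, $n_f=3$, $n_{c_j}=1$ and $n_{x_j}+n_{y_j}+n_{z_j}=1$. This solves the instance.

Conversely, a solution defines such a vector, under which each $fx_jy_jz_je$ is a term. Take the rules $S\to e$, $S\to fBBB$, $B\to e$, $S\to c_jC_j$ and $C_j\to e$. Let $C_j$ also derive $fx_jy_jz_je$, with a new nonterminal for each proper subterm. This suSDG generates exactly $X$, and has linear size and thickness at most 6.

Now run the learner for the time allowed on such a target with $l=6$, answering membership queries according to $X$. Whenever it submits or outputs an suSDG $H$, accept if $X\subseteq L(H)$, and otherwise answer with a word of $X\setminus L(H)$. If the instance is solvable, all answers are valid for the target $X$, so we accept within the time limit. If it is not, we never accept. □

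## 5. Prime Factors of a Simple Deterministic Language

We turn to teachability. In this section $G$ is any SDG.

A *code* is a nonempty prefix-free language. Products and nonempty quotients of codes are codes, and the unit is $\mathbf 1=\{\varepsilon\}$. Let $\mu(K)$ be the least word of a code $K$, and call its length $\|K\|$ the *norm*. Then $\mu(KM)=\mu(K)\mu(M)$, and only $\mathbf 1$ has norm 0. Let $K/v$ be the set of prefix-minimal words in $\{z\mid zv\in K\}$.

For $0\le k\le\infty$, write $K\equiv_kM$ if the codes $K$ and $M$ have the same norm and the same words of length at most $\|K\|+k$. A code other than $\mathbf 1$ is *$k$-prime* if it is not $\equiv_k$ to a product of two codes other than $\mathbf 1$. For $k=\infty$ the relation is equality, and we say *prime*.

**Lemma 7:** The following hold for all codes and all $0\le k\le\infty$.

(i) $\mu(K)^{-1}(KM)=M$ and $(KM)/\mu(M)=K$.

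(ii) If $\|K\|=\|K'\|$, then $KM\equiv_kK'M'$ exactly when $K\equiv_kK'$ and $M\equiv_kM'$.

(iii) If $KM\equiv_kK'M'$ and $\|K\|\le\|K'\|$, then $J=\mu(K)^{-1}K'$ is a code with $M\equiv_kJM'$ and $K'\equiv_kKJ$.

(iv) Every code is $\equiv_k$ to a product of $k$-primes. The sequence of factors is unique up to $\equiv_k$.

**Proof:** (i) The first equation holds because $K$ is prefix-free. If $z\mu(M)\in KM$, then $z$ has a prefix in $K$, since no word of $M$ is shorter than $\mu(M)$. Together with $K\mu(M)\subseteq KM$, this gives the second.

(ii) The words of $KM$ up to length $\|KM\|+k$ are determined by those of $K$ up to length $\|K\|+k$ and those of $M$ up to length $\|M\|+k$. Conversely, given $\|K\|$, they determine $\mu(K)$ and $\mu(M)$, and then both of these sets by (i).

(iii) The two products have the same least word, so $\mu(K)$ is a prefix of $\mu(K')$. Taking the quotient by $\mu(K)$ lowers norms and word lengths equally, and gives $M\equiv_kJM'$. Hence $KJM'\equiv_kK'M'$, and (ii) cancels $M'$.

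(iv) Use induction on the norm. Existence is immediate. In two factorizations the first factors are $\equiv_k$ by (iii), and (ii) cancels them. □

Let $\mathcal Q$ be the set of first prime factors of the codes $L(A)$, $A\in N$. It has at most $|N|$ members, each of norm at most $t$. Let $\mathcal Q^*$ be the set of their products.

**Lemma 8:** Every $L(\alpha)$ is in $\mathcal Q^*$. For $Q\in\mathcal Q$ and $a\in\Sigma$, the quotient $a^{-1}Q$ is empty or is a member of $\mathcal Q^*$ of norm less than $t$. Hence $\mathcal Q^*$ is closed under nonempty quotients.

**Proof:** If $\alpha\ne\varepsilon$, then $L(\alpha)=QM$ with $Q\in\mathcal Q$. By (1), $M=\mu(Q)^{-1}L(\alpha)$ is again some $L(\beta)$, so induction on the norm applies. Next let $L(A)=QM$ and $a^{-1}Q\neq\emptyset$. Then $(a^{-1}Q)M=L(A\cdot a)$, which lies in $\mathcal Q^*$ and has norm less than $t$. By unique factorization the same holds for its factor $a^{-1}Q$. □

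In particular, $\|a^{-1}K\|<\|K\|+t$ whenever $K\in\mathcal Q^*$ and $a^{-1}K\ne\emptyset$. For such $K$ and $a$, and any code $M$, we obtain

$$K\equiv_{k+t}M\ \Longrightarrow\ a^{-1}K\equiv_k a^{-1}M. \tag{3}$$

The next lemma says that short words suffice to test both equality and primality.

**Lemma 9:** There is $k\le2|N|^2t$ such that

(a) on $\mathcal Q^*$, the relation $\equiv_k$ is equality;

(b) every member of $\mathcal Q$ is $k$-prime.

**Proof:** Say that $R$ *$k$-begins* with $Q$ if $R\equiv_kQJ$ for some code $J$, and *$k$-ends* with $Q$ if $R\equiv_kJQ$ for some code $J$. For $Q,R\in\mathcal Q$ these are at most $2|N|^2$ statements. Each of them, once false, stays false as $k$ grows. So we can choose $k\in\{0,t,\ldots,2|N|^2t\}$ such that the same statements hold at $k$ and at $k+t$.

(a) Let $K\equiv_kK'$ in $\mathcal Q^*$. We show $K\equiv_{k+t}K'$ by induction on the norm, the case of norm 0 being trivial. Write $K=QM$ and $K'=RM'$ with $Q,R\in\mathcal Q$ and, say, $\|Q\|\le\|R\|$. By Lemmas 7(iii) and 8, $J=\mu(Q)^{-1}R$ is in $\mathcal Q^*$, and
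$$M\equiv_kJM',\qquad R\equiv_kQJ.$$
The first relation holds at $k+t$ by induction. So does the second, by Lemma 7(iii), since $R$ also $(k+t)$-begins with $Q$. Thus $K\equiv_{k+t}QJM'\equiv_{k+t}K'$.

By (3), the quotients of $K$ and $K'$ by a letter are now both empty or again $\equiv_k$ in $\mathcal Q^*$. The same follows for quotients by any word $w$. Since $w\in K$ means $w^{-1}K=\mathbf 1$, we get $K=K'$.

(b) Let $R\in\mathcal Q$. Among the $Q\in\mathcal Q$ with which $R$ $k$-ends, which include $R$, take one of least norm. This $Q$ is $k$-prime. Indeed, if $Q\equiv_kJM$ with $J,M\ne\mathbf 1$, then $M\equiv_k\mu(J)^{-1}Q\in\mathcal Q^*$, and the last prime factor of this quotient contradicts the choice of $Q$. It remains to show $R=Q$.

Suppose that $K\in\mathcal Q^*$ $k$-ends with $Q$ and $K\ne Q$. By Lemma 7(iv), the last prime factor of $K$ $k$-ends with $Q$, and so it also $(k+t)$-ends with $Q$. Thus $K\equiv_{k+t}JQ$, where $J\neq\mathbf 1$ by (a). By (3), every nonempty $a^{-1}K$ is $\equiv_k(a^{-1}J)Q$, so it again $k$-ends with $Q$.

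Now read a word of $R$ letter by letter. The quotients of $R$ start at $R$, which $k$-ends with $Q$, and finish at $\mathbf 1$, which does not. So one of them equals $Q$. Hence $R=ZQ$, where $Z$ is the code of prefix-minimal words $z$ with $z^{-1}R=Q$. As $R$ is prime, $R=Q$. □

## 6. Teachability

We first give the learner one extra operation. A *search* specifies a deterministic test on words, which may use membership queries. Its answer is the least word that passes the test, or "none". The teaching set will later supply the answers.

The learner handles codes through addresses. A pair $(u,v)$ is an *address* of $K$ if $u^{-1}L=KM$ for some code $M$ with $\mu(M)=v$. Then $K=(u^{-1}L)/v$ by Lemma 7(i), so $|z|+1$ membership queries decide whether $z\in K$. The code $L$ has address $(\varepsilon,\varepsilon)$. From an address $(u,v)$ of $K$ we obtain

- the address $(ua,v)$ of a nonempty $a^{-1}K$;
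- the addresses $(u,\mu(K_2)v)$ of $K_1$ and $(u\mu(K_1),v)$ of $K_2$, when $K=K_1K_2$.

The algorithm $A_2$ (Fig. 2) factors $L$, and then the quotients of each prime it meets.

```
procedure factor(K)
  1. search for w = μ(K); if w = ε, return the empty string
  2. for the splits w = yv with y ≠ ε, shortest y first,
       search for a word on which K and (K/v)(y⁻¹K) differ,
     until the answer is "none"
  3. Q := K/v; compare Q with each listed code by searching for
     a word on which they differ; append Q to the list if it is new
  4. return the list entry for Q, followed by factor(y⁻¹K)

main
  list := empty;  σ := factor(L)
  for each Q on the growing list, and each a in Σ
    search for a word of a⁻¹Q
    if there is one, record the rule  Q → a factor(a⁻¹Q)
```
**Fig. 2** The algorithm $A_2$.

**Lemma 10:** For any target SDG, each call factor$(K)$ returns the prime factorization of $K$. The number of steps and searches of $A_2$, and the lengths of all addresses and answers, are polynomial in $|G|$ and $t$.

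**Proof:** In step 2, $K/v$ and $y^{-1}K$ are codes of norms $|y|$ and $|v|$. By Lemma 7(i), their product is $K$ exactly when $K$ has a left factor of norm $|y|$. This holds for $y=w$, and the shortest such $y$ gives the first prime factor. So the procedure is correct.

By Lemma 8, every argument $K$ is in $\mathcal Q^*$ and has norm at most $t$. Thus at most $|N|$ primes are listed. There are at most $(1+|N||\Sigma|)(t+1)$ calls, each with at most $1+t+|N|$ searches of its own. Each new address is at most $t$ letters longer than $(\varepsilon,\varepsilon)$ or the address of a prime listed earlier. So addresses have length at most $(|N|+1)t$.

A search for a word of $K$ or of $a^{-1}Q$ returns at most $t$ letters. For the comparisons, take $k$ from Lemma 9. We claim that two compared codes are equal if they are $\equiv_k$. In step 3 this is Lemma 9(a). In step 2, suppose $K\equiv_k(K/v)(y^{-1}K)$. The prime factors of $K$ are $k$-prime by Lemma 9(b), so by Lemma 7(iv) an initial segment of them has total norm $|y|$. Then $K$ has a left factor of norm $|y|$, and equality holds. All compared codes have norm at most $t$, so unequal ones differ on a word of length at most $t+k$. □

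**Theorem 11:** The class of suSDGs is teachable in polynomial examples, and so is the class of all SDGs. The polynomials do not depend on the alphabet.

**Proof:** We first obtain a grammar of the required class using searches, and then remove the searches.

*The grammar.* Run $A_2$. For a string $\alpha$ of listed primes, the recorded rules make $\alpha\cdot a$ the prime factorization of the quotient of its product by $a$. It is undefined when that quotient is empty. Hence $\sigma$ generates $L$. To get an SDG, add a start symbol $S'$ with the rule $S'\to a(\sigma\cdot a)$ whenever $\sigma\cdot a$ is defined.

For a stack uniform target we make one more search. A *certificate* is an suSDG $H$ with a homomorphism $\varphi$ that sends its nonterminals to nonempty strings of listed primes, sends its start symbol to $\sigma$, and satisfies
$$\varphi(A\cdot a)=\varphi(A)\cdot a\quad\text{for all nonterminals }A\text{ of }H\text{ and }a\in\Sigma.$$
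Here both sides must be defined or both undefined. These conditions can be checked in polynomial time. The equation extends from nonterminals to strings, so reading a word empties the start symbol of $H$ exactly when it empties $\sigma$. Thus $L(H)=L$.

The target $G$ has a certificate. For each $A\in N$, the code $L(A)$ is a left factor of a quotient of $L$, and hence a product of at most $t$ listed primes. Let $\varphi(A)$ be this factorization. The required equations follow from (1) and unique factorization.

Fix an ordinary binary encoding of certificates, written with two letters of $\Sigma$. Search for a word that encodes a certificate, and output its grammar $H$. The answer has polynomial length, because the certificate of $G$ does. (If $\Sigma=\{a\}$, stack uniformity forces $L=\{a\}$, and we output $S\to a$.)

*The teaching set.* Consider the computation just described. For each search answered by a word $z$, put into $T$ the word $z$ and all words queried by the test on $z$, with their correct labels. Each test runs in time polynomial in $|G|$, $t$ and $|z|$. So $T$ has polynomial total length, by Lemma 10 and the bound on the certificate.

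Given $E\supseteq T$, the learner performs the same computation. To answer a search, it runs the test on each word of $E$, looks up membership queries in $E$, and discards the word if a lookup fails. It returns the least word that passes, or "none".

All labels are correct, so a word that passes in this way also passes the real test. The least word that passes the real test, if there is one, is in $T$ together with all its lookups. By induction every search therefore receives its true answer, whatever the adversary has added. The output is correct, and the time is polynomial in $|G|$, $t$ and the total length of $E$. □

## 7. Conclusions

Tajima's teachability theorem follows from three facts. A simple deterministic language is built from at most $|N|$ primes, short words expose every wrong factorization, and an adversary cannot undercut a least witness. Stack uniformity matters only for the form of the output.

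For query learning with stack uniform hypotheses, membership and equivalence queries suffice over each fixed alphabet. Over arbitrary alphabets even superset queries do not give polynomial time, unless P = NP. We have not settled whether all SDGs can be learned in polynomial time from membership queries and equivalence queries with SDG hypotheses.
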